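# Endpoints of the Gaussian Barrier Path in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian transform of a negative function over a convex body acts as an interior-point barrier. For a continuous convex objective its minimizers form a path, and we ask where this path ends when the problem has several solutions. For affine objectives on polytopes and on planar convex bodies, we prove that it converges to an explicit point, the iterated incenter. On a box this point is the nucleolus of the solution set.

For affine objectives on general convex bodies in $\mathbb R^n$, $n\ge2$, the possible limit sets are exactly the continua lying in an affine subspace of dimension $n-2$. For general convex objectives they are exactly the continua lying in a hyperplane. Up to a rigid motion, all of the latter occur for smooth decomposable functions on a box. In particular, the hot spot of a uniformly heated convex body always has a starting point in the plane, but need not have one in three dimensions. We prove the same for a grounded conductor.

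**Keywords:** Gaussian transform, barrier method, central path, limit set, nucleolus, hot spot

## 1 Introduction

We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega, \tag{P}$$

where $\Omega\subset\mathbb R^n$, $n\ge2$, is a convex body and $f$ is continuous, convex and negative. Its Gaussian transform over the feasible domain is

$$\langle f\rangle_{\sigma,\Omega}(x)=\int_\Omega f(y)\,G_\sigma(x-y)\,dy,\qquad G_\sigma(y)=(\sqrt\pi\sigma)^{-n}e^{-\|y\|^2/\sigma^2}.$$

Pulkkinen, Mäkelä and Karmitsa [14] observed that restricting the integral to $\Omega$ creates a barrier, so that continuation in $\sigma$ becomes an interior-point method. They treated boxes and *decomposable* objectives, meaning finite sums of products of univariate functions. They proved that if the iterates converge, then their limit is a KKT point.

We ask which solution this barrier selects, and whether it selects one at all. The question is classical for other methods. In linear programming, the logarithmic barrier selects the analytic center of the optimal face [12], and the exponential penalty selects a lexicographic center [6]. With smooth convex data, central paths can oscillate [1, 7]. Those methods are built from constraint functions, whereas the Gaussian barrier depends only on $f$ and the set $\Omega$.

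The closest earlier results concern $f\equiv-1$. The minimizer of the transform is then the *hot spot*, at time $\sigma^2/4$, of the heat flow that starts from the characteristic function of $\Omega$. It tends to the centroid as $\sigma\to\infty$ [5]. Karp and Peyerimhoff [8, Corollary 1.6] proved that it approaches the set of incenters as $\sigma\to0$. The corresponding statement is known for a grounded conductor [10], where the limit points also lie in the so-called heart of the body [3, Proposition 4.1]. To our knowledge, neither the existence nor the position of the limit has been determined in general when the incenter is not unique.

Let $Z$ be the set of limit points of the path as $\sigma\to0$. A *continuum* is a nonempty compact connected set. We obtain the following classification.

| Domain | Objective (convex and negative) | Possible sets $Z$ |
|---|---|---|
| polytope | piecewise affine | one point, the iterated incenter |
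| planar convex body | affine | one point, the iterated incenter |
| convex body | affine | exactly the continua in affine subspaces of dimension $n-2$ |
| convex body | continuous | exactly the continua in hyperplanes |

The first three rows also hold for restrictions of convex real analytic functions on $\mathbb R^n$. The third row is attained by $C^\infty$ bodies with $f\equiv-1$. The last row is attained, up to a rigid motion, by $C^\infty$ decomposable functions on a cube. Thus convergence of the iterates, which is assumed in [14], can fail even for smooth convex problems.

Our definition of the iterated incenter adapts the successive maximization scheme for the nucleolus [11, 16]. The local property that makes it single out a point (Lemma 2.3) is related to the tubularity used for penalty trajectories in [4].

Section 2 defines the path and the iterated incenter. Section 3 proves the classification and extends it to the grounded conductor, and Section 4 lists the remaining questions. The technical lemmata are proved in Appendix A.

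## 2 The Gaussian Barrier Path

We first establish the basic properties of the path, and then construct the set that will contain its limit points.

### 2.1 The Path and Its Limit Set

The following assumption holds throughout.

**Assumption 2.1.** *The set $\Omega\subset\mathbb R^n$, $n\ge2$, is compact and convex with nonempty interior. The function $f:\Omega\to\mathbb R$ is continuous, convex and negative.*

Let $S$ be the solution set of (P). We put $g=-f$ on $\Omega$ and $g=0$ elsewhere, and write

$$u_\sigma=g*G_\sigma=-\langle f\rangle_{\sigma,\Omega}.$$

The symbol $G_\sigma$ also denotes the normalized kernel in lower dimensions.

**Lemma 2.1.** *The function $\log u_\sigma$ is strictly concave and has a unique maximizer $x(\sigma)\in\operatorname{int}\Omega$. The path $x(\sigma)$ is continuous, and its limit set $Z$ as $\sigma\to0$ is a continuum contained in $S$.*

*Proof.* A convolution of log-concave functions is log-concave [13]. On every line, $\log u_\sigma$ is real analytic and tends to $-\infty$ in both directions. It is therefore not affine on any interval, so it is strictly concave.

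Since $f$ has constant sign, every stationary point lies in $\operatorname{int}\Omega$ [14, Theorem 2.1]. Uniqueness and compactness give continuity of the path. Hence $Z$ is the decreasing intersection of the continua $\operatorname{cl}x(]0,\sigma])$.

Let $\sigma_k\to0$ and $x(\sigma_k)\to\bar x$. The function $g$ is bounded and upper semicontinuous, so for every $y\in\operatorname{int}\Omega$,

$$g(\bar x)\ge\limsup_k u_{\sigma_k}(x(\sigma_k))\ge\lim_k u_{\sigma_k}(y)=g(y).$$

Thus $\bar x\in S$. □

### 2.2 The Iterated Incenter

For a linear subspace $T\ne\{0\}$ of $\mathbb R^n$, define

$$g_T(y)=\max_{v\in T}g(y+v),\qquad E_T=\operatorname{cl}\{y\mid g_T(y)>g(y)\},\qquad \rho_T(x)=\operatorname{dist}(x,E_T).$$

Up to closure, $E_T$ consists of the points that can be improved by a step in $T$, either by becoming feasible or by decreasing $f$.

**Definition 2.1.** *Let $S_0=S$. Given $S_j$, let $T_j$ be the linear span of $S_j-S_j$. If $T_j=\{0\}$, put $S_{j+1}=S_j$. Otherwise, let $S_{j+1}$ be the set of maximizers of $\rho_{T_j}$ on $S_j$. Put $S_\infty=\bigcap_jS_j$. If $S_\infty$ is a single point, we call it the* iterated incenter *of (P).*

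For $f\equiv-1$, the set $S_1$ is the set of incenters of $\Omega$. The construction is simplest under the following condition, which we impose only where stated.

**Assumption 2.2.** *If $y,y'\in\Omega$ and $y-y'\in T_0$, then $f(y)=f(y')$.*

This holds whenever $f$ is the restriction of a convex real analytic function on $\mathbb R^n$, and in particular for affine $f$. Such a function is constant on the affine hull of $S$, and a finite convex function that is constant on one line is constant on every parallel line [15, Theorem 8.6].

Under Assumption 2.2, we have $g_T=g$ on $\Omega$ for $T\subset T_0$, and so

$$E_T=\operatorname{cl}\big((\Omega+T)\setminus\Omega\big). \tag{1}$$

For the general case we use the convex body

$$K=\{(y,\lambda)\in\Omega\times\mathbb R\mid f(y)\le\lambda\le0\}$$

and identify $T$ with $T\times\{0\}$. The fiber of $(K+T)\setminus K$ over $y$ has length $g_T(y)-g(y)$, and it is empty when this number is zero. Since $\lambda$ is bounded on $K+T$, the projection $\Pi(y,\lambda)=y$ satisfies

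$$E_T=\Pi\Big(\operatorname{cl}\big((K+T)\setminus K\big)\Big). \tag{2}$$

**Lemma 2.2.** *For $x\in S$ and $r\ge0$, the inequality $\rho_T(x)\ge r$ is equivalent to*

$$\{p\in K+T\mid\|\Pi p-x\|\le r\}\subset K. \tag{3}$$

*Consequently, $\rho_T$ is quasiconcave on $S\cap(x+T)$.*

*Proof.* For $r=0$ both statements hold, because $g_T(x)=g(x)$. For $r>0$, the inequality is equivalent to (3) with $\|\Pi p-x\|<r$. Points with $\|\Pi p-x\|=r$ are limits of such points along the segment from $(x,0)$, and $K$ is closed. This proves the equivalence.

Replacing $x$ by $x+v$, $v\in T$, translates the left side of (3) by $v$. The translations that put a fixed set inside $K$ form a convex set. □

The next lemma is proved in Appendix A.

**Lemma 2.3.** *Let $Q\subset\mathbb R^m$ be a convex body and $T$ a linear subspace. Assume that $p+v\in Q$ for all sufficiently small $v\in T$. If $Q$ is a polytope or $\dim T\ge m-1$, then $p\notin\operatorname{cl}((Q+T)\setminus Q)$.*

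**Theorem 2.1.** *The set $S_\infty$ is nonempty, compact and convex, and the following hold.*

1. *$\dim S_\infty\le n-1$.*
2. *Under Assumption 2.2, $\dim S_\infty\le n-2$.*
3. *If $\Omega$ is a polytope, and $f$ is piecewise affine with finitely many pieces or satisfies Assumption 2.2, then $S_\infty$ is a point.*

*Proof.* By Lemma 2.2, every $S_j$ is nonempty, compact and convex. If $\dim S_{j+1}=\dim S_j$, then $T_{j+1}=T_j$ and the sequence is constant from $S_{j+1}$ on. Hence $S_\infty=S_{n+1}$.

Suppose that $T=T_{n+1}\ne\{0\}$. Then $\rho_T$ has a constant value $r$ on $S_\infty$. Take $x$ in the relative interior of $S_\infty$. By (2), there is $p\in\operatorname{cl}((K+T)\setminus K)$ with $\|\Pi p-x\|=r$. As $K+T$ is closed, it contains $p$. Applying (3) at $x+v$ gives

$$p+v\in K\quad\text{for all sufficiently small }v\in T.$$

By Lemma 2.3 with $Q=K$, we have $\dim T\le n-1$, and $K$ is not a polytope. Under Assumption 2.2, equation (1) lets us apply the same lemma to $Q=\Omega$ and the point $\Pi p$. It gives that $\dim T\le n-2$ and that $\Omega$ is not a polytope. All three claims follow. □

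## 3 Convergence Analysis

We show that the path approaches $S_\infty$, and then that the resulting restrictions on $Z$ are the only ones.

### 3.1 Convergence to the Iterated Incenter

We need a standard form of Laplace's principle, proved in Appendix A.

**Lemma 3.1.** *Let $h\ge0$ be bounded and measurable, and let $E\neq\emptyset$ be the support of the measure $h(y)\,dy$. If $x_k\to x$ and $\sigma_k\to0$, then*

$$\sigma_k^2\log(h*G_{\sigma_k})(x_k)\to-\operatorname{dist}(x,E)^2.$$

At each stage of Definition 2.1 we subtract $u_\sigma$ from a function that is exactly invariant along the remaining directions. This exposes terms that may be exponentially smaller than those used at the previous stage.

**Theorem 3.1.** *We have $Z\subset S_\infty$. In particular, the path converges to the iterated incenter under the hypotheses of Theorem 2.1(3), and also when $n=2$ and Assumption 2.2 holds.*

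*Proof.* Let $\sigma_k\to0$ and $x_k=x(\sigma_k)\to\bar x$. By Lemma 2.1, $\bar x\in S_0$. Assume that $\bar x\in S_j$ and $T=T_j\ne\{0\}$, and put $h=g_T-g$.

The set $K$ is closed, and $K+T$ is convex with nonempty interior. Hence every neighborhood of a point of $(K+T)\setminus K$ meets this set in positive measure. By (2) and Fubini's theorem, the support of $h(y)\,dy$ is $E_T$.

Now $u_\sigma=g_T*G_\sigma-h*G_\sigma$, and the first term is invariant under translations in $T$. Since $x_k$ maximizes $u_{\sigma_k}$,

$$(h*G_{\sigma_k})(x_k)\le(h*G_{\sigma_k})(x_k+v)\quad\text{for all }v\in T.$$

Lemma 3.1 gives $\rho_T(\bar x)\ge\rho_T(\bar x+v)$, so $\bar x\in S_{j+1}$. Induction and Theorem 2.1 complete the proof. □

**Corollary 3.1.** *Let $\Omega$ be a polytope and let Assumption 2.2 hold. Then on $\Omega$, the function $\rho_{T_j}$ is the distance to the union of the facets that are not parallel to $T_j$.*

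*If $\Omega=\prod_i[a_i,b_i]$, the path converges to the* nucleolus *of $S$. This is the point of $S$ at which the $2n$ slacks $x_i-a_i$, $b_i-x_i$, sorted increasingly, form the lexicographically largest vector.*

*Proof.* By (1), every facet not parallel to $T_j$ lies in $E_{T_j}$. Conversely, the inequalities of the parallel facets hold on all of $\Omega+T_j$. A segment from $\Omega$ to $(\Omega+T_j)\setminus\Omega$ therefore leaves $\Omega$ through a nonparallel facet.

In a box, the distance to a facet equals its slack. The slacks of the parallel facets are constant on $S_j$, so deleting them does not affect the lexicographic comparison there. The smallest remaining slack is $\rho_{T_j}$. By induction, a lexicographic maximizer lies in every $S_j$. □

**Remark 3.1.** On general polytopes, distances to facets cannot be replaced by distances to their hyperplanes. Take $f\equiv-1$ on the trapezoid with vertices $(0,\pm1)$, $(3,1)$ and $(3+a,-1)$, where $a\ge3/2$. The incenters form a segment of the horizontal axis. The limit is $(5/3,0)$ for every such $a$, since this point has distance $5/3$ from both remaining sides. Distances to lines would give the abscissa $(6+a)/(2+\sqrt{4+a^2})$, which tends to $1$ as $a\to\infty$.

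### 3.2 Paths with a Prescribed Limit Set

**Theorem 3.2.** *Let $Y\subset\mathbb R^d$, $d\ge1$, be a continuum. In each of the following classes there is a problem satisfying Assumption 2.1 with $Z=Y\times\{0\}$.*

- **(A)** *$n=d+1$, $\Omega$ is a cube, and $f$ is decomposable and $C^\infty$.*
- **(B)** *$n=d+2$, $\Omega$ has $C^\infty$ boundary, and $f\equiv-1$.*
- **(C)** *$n=d+2$, $\Omega$ has $C^\infty$ boundary, and $f$ is affine and nonconstant.*

We start from a problem that is locally invariant along $\mathbb R^d$ and add a sequence of small perturbations. Each one attracts the path to a chosen point of $Y$. Later perturbations are weaker but closer to the path, so they take over in turn as $\sigma$ decreases.

The construction of $Z$ commutes with rigid motions and dilations. We may therefore assume that $Y$ lies in the unit ball, and it suffices to obtain a translate of $Y\times\{0\}$.

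Choose $p_k\in Y$, $k\ge1$, such that $\|p_{k+1}-p_k\|\to0$ and every point of $Y$ is a cluster point of $\{p_k\}$. Since $Y$ is connected, this can be done by concatenating chains with steps at most $1/i$ through finite $1/i$-nets, $i=1,2,\dots$. Let $J_k$ be the segment $[p_k,p_{k+1}]$.

Put $t_k=10^{-k}$, and fix a nonzero even $C^\infty$ function $\beta_k$ supported in $\{t_k\le|t|\le2t_k\}$. For $s\in\mathbb R^d$, $t\in\mathbb R$ and parameters $\varepsilon_k\ge0$, define

$$D_k(s,t)=\varepsilon_k\,\beta_k(t)^2\min\{\|s-p_k\|^2,\,49d\},\qquad D=\sum_kD_k.$$

**Lemma 3.2.** *There are $\bar\varepsilon_k>0$ with the following property. If $0\le\varepsilon_k\le\bar\varepsilon_k$ for all $k$, then $D_k\le t_k^2/4$, and $t^2/4+D$ is convex, decomposable and $C^\infty$ on $]-6,6[^d\times\mathbb R$.*

We call such parameter sequences *admissible*, and write points of $\mathbb R^n$ as $(s,w)$.

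In case (A), let $w=t$, $w^*=0$ and

$$\Omega=[-4,4]^{d+1},\qquad f=t^2/4+D-6.$$

In cases (B) and (C), let $w=(t,z)$ and $\varphi(w)=t^2/4+z^2$. Fix a smooth convex function $\psi$ on $\mathbb R^d$ that vanishes for $\|s\|\le4$ and exceeds $1$ for $\|s\|\ge5$. Put

$$\Phi=\varphi(w)+D(s,t)+\psi(s),\qquad\Omega=\{\Phi\le1\}. \tag{4}$$

The function $\Phi$ is smooth and convex on $]-6,6[^d\times\mathbb R^2\supset\Omega$, and $\Phi(0)=0$. Hence $\Omega$ is a convex body with $C^\infty$ boundary. In case (B) take $f=-1$ and $w^*=(0,0)$. In case (C) take $f=z-2$ and $w^*=(0,-1)$.

Write $x(\sigma)=(s(\sigma),w(\sigma))$. The main estimate is the following lemma. It is proved, together with Lemma 3.2, in Appendix A.

**Lemma 3.3.** *In each case, $w(\sigma)\to w^*$ uniformly over admissible sequences. For each $k$ and $\varepsilon_k\in\,]0,\bar\varepsilon_k]$, there is $\bar\sigma_k>0$ such that*

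$$\operatorname{dist}(s(\sigma),J_k)<1/k\quad\text{for all }\sigma\le\bar\sigma_k$$

*holds for every admissible sequence with this $k$th term and with $\varepsilon_j=0$ for $j\ge k+2$.*

It is essential that $\bar\sigma_k$ does not depend on $\varepsilon_{k+1}$.

*Proof of Theorem 3.2.* Give the admissible sequences $\varepsilon$ the product topology. Then $D$ depends continuously on $\varepsilon$ in the uniform norm, and so $g$ does in $L^1$. Hence $u_\sigma(x)$ is jointly continuous in $(\varepsilon,\sigma,x)$. Its maximizer is unique and lies in a fixed bounded set, so it is continuous in $(\varepsilon,\sigma)$.

We choose $\varepsilon_j>0$ and strictly decreasing $\sigma_j\le\min\{\bar\sigma_j,1/j\}$ inductively. At stage $j$ we require that the path for $(\varepsilon_1,\dots,\varepsilon_j,0,\dots)$ satisfies

$$\operatorname{dist}(s(\sigma),J_k)<1/k\quad\text{for all }\sigma\in[\sigma_{k+1},\sigma_k] \tag{5}$$

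for every $k<j$. This condition is empty for $j=1$.

Given stage $j$, continuity and compactness show that these finitely many conditions persist for a sufficiently small $\varepsilon_{j+1}>0$. We fix such a value and then choose $\sigma_{j+1}$. Condition (5) for $k=j$ holds by Lemma 3.3.

For the full sequence, continuity gives (5) for all $k$ with weak inequality. Therefore

$$\|s(\sigma)-p_k\|\le1/k+\|p_{k+1}-p_k\|\quad\text{for }\sigma\in[\sigma_{k+1},\sigma_k].$$

The right side tends to zero, so $s(\sigma)$ and $\{p_k\}$ have the same cluster points. Hence $Z=Y\times\{w^*\}$. □

Lemma 2.1 and Theorems 2.1, 3.1 and 3.2 give the classification. For $n=2$, a single point is realized by a disk with $f\equiv-1$.

**Corollary 3.2.** *A subset of $\mathbb R^n$ is the limit set of a problem satisfying Assumption 2.1 if and only if it is a continuum contained in a hyperplane. It is the limit set of such a problem with affine $f$ if and only if it is a continuum contained in an affine subspace of dimension $n-2$. The second statement also holds for $f\equiv-1$.*

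**Remark 3.2.** In [8], a point $x$ is called *initially hottest* if for each $x'$ one has $u_\sigma(x)\ge u_\sigma(x')$ for all small $\sigma$. The body in $\mathbb R^3$ given by case (B) with $Y=[-1,1]$ has no such point.

Indeed, by symmetry and strict log-concavity, such a point would have the form $(s,0,0)$. Choose $y\in Y\setminus\{s\}$ and $s'$ strictly between $s$ and $y$. Along a sequence with $s(\sigma)\to y$, the point $(s',0,0)$ is eventually strictly hotter.

### 3.3 The Grounded Conductor

Let $W_\tau$, $0\le\tau\le1$, be Brownian motion in $\mathbb R^n$, normalized so that $W_1$ has density $G_1$. For $O\subset\mathbb R^n$, put

$$U^O_\sigma(x)=\mathbb P\big(x+\sigma W_\tau\in\operatorname{int}O\ \text{ for all }\tau\in[0,1]\big).$$

Then $U^\Omega_\sigma$ is the temperature at time $\sigma^2/4$ with initial value $1$ and boundary value $0$. It is continuous in $(\sigma,x)$ for $\sigma>0$, and it is log-concave [2] and real analytic in $\operatorname{int}\Omega$. As in Lemma 2.1, it is strictly log-concave there, and its maximizers form a continuous path. The limit set $Z_D$ of this path is a continuum.

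Lévy's maximal inequality gives

$$\mathbb P\big(\max_\tau\|\sigma W_\tau\|\ge r\big)\le2\int_{\|y\|\ge r}G_\sigma(y)\,dy. \tag{6}$$

The Cameron–Martin formula and the symmetry of $W$ give, for $y\in\mathbb R^n$ and $\delta>0$,

$$\mathbb P\big(\max_\tau\|\sigma W_\tau-\tau y\|<\delta\big)\ge e^{-\|y\|^2/\sigma^2}\,\mathbb P\big(\max_\tau\|\sigma W_\tau\|<\delta\big). \tag{7}$$

The last factor tends to $1$ as $\sigma\to0$. These estimates yield the next lemma, which is proved in Appendix A.

**Lemma 3.4.** *Lemma 3.3, with $w^*=0$, holds for the maximizers of $U_\sigma^\Omega$ on the bodies (4).*

**Theorem 3.3.** *Let $S_\infty$ be defined with $f\equiv-1$. Then $Z_D\subset S_\infty$. Hence, on polytopes and planar convex bodies, the grounded hot spot converges to the iterated incenter as time tends to zero.*

*As $\Omega$ ranges over the convex bodies in $\mathbb R^n$, the sets $Z_D$ are exactly the continua contained in affine subspaces of dimension $n-2$. All of them occur for $C^\infty$ bodies.*

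*Proof.* Let $T\ne\{0\}$ and $V_\sigma=U^{\Omega+T}_\sigma-U^\Omega_\sigma$. We claim that

$$\sigma_k^2\log V_{\sigma_k}(x_k)\to-\rho_T(x)^2 \tag{8}$$

whenever $\sigma_k\to0$ and $x_k\to x\in\Omega\cap\operatorname{int}(\Omega+T)$.

A path counted by $V_\sigma$ visits $\operatorname{int}(\Omega+T)\setminus\operatorname{int}\Omega$, which lies in $E_T$ by (1). Thus (6) and the tail bound (9) of Appendix A give the upper estimate.

For the lower estimate, take $y\in\operatorname{int}(\Omega+T)\setminus\Omega$. Every path uniformly close enough to $x+\tau(y-x)$ stays in $\operatorname{int}(\Omega+T)$ and ends outside $\Omega$. By (7), the lower limit in (8) is at least $-\|y-x\|^2$. Such points $y$ are dense in $E_T$, which proves (8).

The function $U_\sigma^{\Omega+T}$ is invariant along $T$. We can therefore repeat the induction of Theorem 3.1, using (8) in place of Lemma 3.1. Equation (8) applies on each $S_j$, because $T_0=\mathbb R^n$ and $S_1\subset\operatorname{int}\Omega$. Hence $Z_D\subset S_\infty$, and Theorem 2.1 applies.

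For the converse, a disk covers $n=2$. For $n\ge3$ we repeat the proof of Theorem 3.2 with Lemma 3.4, and only continuity in $\varepsilon$ remains to be checked. Suppose that two functions $\Phi,\Phi'$ in (4) differ by at most $\delta<1$. Convexity and $\Phi(0)=\Phi'(0)=0$ give

$$(1-\delta)\Omega\subset\Omega'\subset(1-\delta)^{-1}\Omega.$$

Joint continuity follows from domain monotonicity and the identity $U_\sigma^{\lambda\Omega}(x)=U^\Omega_{\sigma/\lambda}(x/\lambda)$. □

## 4 Conclusions and Future Research

For linear programs on polytopes, the iterated incenter plays the role for the Gaussian barrier that the analytic center plays for the logarithmic one. It is found by at most $n$ maximizations of quasiconcave distance functions. On general convex bodies, an affine objective guarantees convergence in the plane. In higher dimensions, every continuum lying in an affine subspace of codimension two can occur as the limit set.

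Three questions remain open here. The condition that $S_\infty$ is a point is sufficient for convergence, but we do not have a necessary and sufficient condition. We have not determined the rate of convergence, or whether the hot spot of every planar convex body travels a finite distance. Finally, the proof of Theorem 3.1 compares global maximizers of $u_\sigma$, so it does not identify the endpoints of the local branches followed on nonconvex problems.

## A Technical lemmata

Several of the proofs use the elementary tail bound

$$\int_{\|y\|\ge r}G_\sigma(y)\,dy\le\theta^{-n/2}e^{-(1-\theta)r^2/\sigma^2},\qquad0<\theta<1. \tag{9}$$

It follows from $\|y\|^2\ge(1-\theta)r^2+\theta\|y\|^2$ on the domain of integration.

**Proof of Lemma 2.3.** We show that $Q$ contains all points of $Q+T$ near $p$. If $Q$ is a polytope, the inequalities active at $p$ have normals orthogonal to $T$, so they hold on $Q+T$. The other inequalities hold near $p$. If $\dim T=m$, then $p\in\operatorname{int}Q$.

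If $\dim T=m-1$, then $Q$ contains a disk around $p$ in the hyperplane $p+T$. Whenever $Q+T$ has a point strictly on one side of this hyperplane, so does $Q$. The convex hull of that point of $Q$ and the disk contains all points on that side sufficiently near $p$. □

**Proof of Lemma 3.1.** The upper estimate follows from (9) with $r=\operatorname{dist}(x_k,E)$, by letting first $k\to\infty$ and then $\theta\to0$.

For the lower estimate, let $p\in E$ be nearest to $x$ and let $\delta>0$. The integral of $h$ over the ball $B(p;\delta)$ is positive. For large $k$, this ball lies within distance $\|p-x\|+2\delta$ of $x_k$. The lower limit is therefore at least $-(\|p-x\|+2\delta)^2$, and $\delta$ is arbitrary. □

**Proof of Lemma 3.2.** On $]-6,6[^d$ we have $\|s-p_k\|^2<49d$, so the truncation in $D_k$ is inactive. The second derivative of $\beta_k(t)^2\|s-p_k\|^2$ in the direction $(\xi,\tau)$ is

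$$2\|\beta_k\xi+2\beta_k'\tau(s-p_k)\|^2+\big((\beta_k^2)''-8\beta_k'^2\big)\|s-p_k\|^2\tau^2\ge-c_k\tau^2$$

for a constant $c_k>0$. The second derivative of $t^2/4$ is $\tau^2/2$. Choose $\bar\varepsilon_k$ so that

$$\bar\varepsilon_kc_k\le2^{-k-1},\qquad\bar\varepsilon_k\|\beta_k^2\|_{C^k}\le2^{-k},\qquad49d\,\bar\varepsilon_k\max\beta_k^2\le t_k^2/4.$$

The first condition gives convexity, and the third gives the bound on $D_k$. By the second, on the stated set

$$D=A(t)\sum_is_i^2+\sum_iB_i(t)s_i+C(t)$$

with $C^\infty$ coefficients. This is a decomposable form. □

**Proof of Lemma 3.3.**

*Step 1: the coordinate $w$.* Symmetry and uniqueness give $t(\sigma)=0$ in all cases, and $z(\sigma)=0$ in case (B).

In case (C), since $D\le t^2/4$, every admissible $\Omega$ contains the fixed body $\{\|s\|\le4,\ t^2/2+z^2\le1\}$. Hence $\max u_\sigma\ge3-o(1)$ uniformly. On the other hand, $g\le|2-z|$ gives $u_\sigma(s,t,z)\le2-z+\sigma$ on $\Omega$. As $z\ge-1$ on $\Omega$, it follows that $z(\sigma)\to-1$ uniformly.

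From now on $w=w(\sigma)$, and $\sigma$ is so small that $\|w-w^*\|\le t_k^2$. All constants below are independent of $\varepsilon_j$ for $j\ne k$.

*Step 2: location of the perturbations.* For $\|s\|\le4$ we have $g=h_0-\sum_{j\ge1}h_j$, where

$$h_0=(6-t^2/4)\,\chi_{\{|t|\le4\}},\qquad h_j=D_j\qquad\text{in case (A)},$$

$$h_0=-f\,\chi_{\{\varphi\le1\}},\qquad h_j=-f\,\chi_{\{1-D_j<\varphi\le1\}}\qquad\text{in cases (B) and (C)}.$$

These formulas define functions on all of $\mathbb R^n$. The function $h_0$ is independent of $s$, and $h_j$ is a nondecreasing function of $\|s-p_j\|$.

Put $\kappa=1$ in case (B) and $\kappa=0$ otherwise. If $j\ge1$ and $h_j(s,\omega)>0$, then

$$\kappa+t_j^2/2\le\|\omega-w^*\|^2\le\kappa+5t_j^2, \tag{10}$$

except that in case (C) the upper bound holds only on the part $z<0$. To verify this, note that $t_j\le|t|\le2t_j$.

- In case (A), the middle term is $t^2$.
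- In case (B), it is $\varphi+3t^2/4$, with $1-t_j^2/4\le\varphi\le1$.
- In case (C), it is $t^2+(1+z)^2$, and for $z<0$ we have $0\le1+z\le1-z^2\le5t_j^2/4$.

Let $\gamma=h_0-h_k-h_{k+1}$. Both $g$ and $\gamma$ take values in $[0,6]$. Since $t_{k-1}=10t_k$ and

$$\Big(\sqrt{\kappa+50t_k^2}-t_k^2\Big)^2>\kappa+47t_k^2,$$

they agree within distance $\sqrt{\kappa+47t_k^2}<2$ of every point $(s,w)$ with $\|s\|\le2$. By (9), at these points

$$u_\sigma=\gamma*G_\sigma+O\big(e^{-(\kappa+40t_k^2)/\sigma^2}\big). \tag{11}$$

*Step 3: comparison.* Let $\operatorname{dist}(s,J_k)=1/k$, and let $s'$ be the projection of $s$ onto $J_k$. Then $\|s\|,\|s'\|\le2$ and

$$\|s'-p_j\|^2\le\|s-p_j\|^2-1/k^2,\qquad j=k,k+1. \tag{12}$$

Gaussian convolution in $\mathbb R^d$ preserves the class of bounded nondecreasing functions of $\|s-p_j\|$. Indeed, by decomposition into level sets it suffices to treat complements of balls centered at $p_j$, and the transform of such a ball is radial and log-concave. Thus, for $j=k,k+1$ and every $\omega$,

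$$\big(h_j(\cdot,\omega)*G_\sigma\big)(s)\ge\big(h_j(\cdot,\omega)*G_\sigma\big)(s'). \tag{13}$$

Let $N=\{\omega\mid\|\omega-w^*\|^2\le\kappa+5t_k^2\}$ and $m(\xi)=\int_Nh_k(\xi,\omega)\,d\omega$. By (10), this integral includes the whole perturbation, or exactly its part $z<0$ in case (C). Hence $m$ is a continuous, strictly increasing function of $\min\{\|\xi-p_k\|^2,49d\}$.

By (12) and compactness, $m(s)-m(s')\ge2c$ for some $c>0$ independent of $s$. Since $m$ is bounded and uniformly continuous, $(m*G_\sigma)(s)-(m*G_\sigma)(s')\ge c$ for small $\sigma$.

For $\omega\in N$ we have $\|w-\omega\|^2\le\kappa+8t_k^2$. Integrate the differences in (13) against $G_\sigma(w-\omega)$, and keep only $j=k$ and $\omega\in N$. For small $\sigma$ this gives

$$(\gamma*G_\sigma)(s',w)-(\gamma*G_\sigma)(s,w)\ge c\,e^{-(\kappa+8t_k^2)/\sigma^2}.$$

This dominates the error in (11). Thus there is $\bar\sigma_k$ such that $u_\sigma(s',w)>u_\sigma(s,w)$ for all $\sigma\le\bar\sigma_k$ and all such $s$.

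*Step 4: conclusion.* The maximum of $u_\sigma(\cdot,w)$ over $\{\operatorname{dist}(\cdot,J_k)\le1/k\}$ is therefore attained at distance less than $1/k$ from $J_k$. By strict log-concavity, this local maximizer is $s(\sigma)$. □

**Proof of Lemma 3.4.** Symmetry gives $w(\sigma)=0$. Let $s,s'$ be as in Step 3 above, and put

$$O=\{\varphi+D_k+D_{k+1}<1\}.$$

By the computation in Step 2, the sets $O$ and $\operatorname{int}\Omega$ agree within distance $\sqrt{1+47t_k^2}$ of $(s,0)$ and of $(s',0)$. By (6) and (9), the functions $U_\sigma^\Omega$ and $U^O_\sigma$ differ at these points by at most a constant times $e^{-(1+40t_k^2)/\sigma^2}$. In view of Step 4, it suffices to prove that

$$U_\sigma^O(s',0)-U_\sigma^O(s,0)\ge\tfrac12e^{-(1+3t_k^2)/\sigma^2} \tag{14}$$

for small $\sigma$, uniformly in $s$ and $\varepsilon_{k+1}$.

We use coupling by reflection [9]. Let $R$ be the reflection that exchanges $(s,0)$ and $(s',0)$. By (12), both $(p_k,0)$ and $(p_{k+1},0)$ lie on the same side of the mirror as $(s',0)$. Hence $R$ maps the part of $O$ on the side of $(s,0)$ into $O$.

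Let $X_\tau=(s,0)+\sigma W_\tau$. Let $X'$ equal $RX$ until $X$ first hits the mirror, and equal $X$ afterwards. Then $X'$ has the law of $(s',0)+\sigma W$, and it stays in $O$ whenever $X$ does. The left side of (14) is therefore the probability that $X'$ stays in $O$ and $X$ does not.

Fix $t$ with $\beta_k(t)\ne0$, and define $\omega=(t,z)$, $z>0$, by

$$\varphi(\omega)=1-\tfrac12\big(D_k(s,t)+D_k(s',t)\big).$$

Then $\|\omega\|^2\le1+3t_k^2$, and (12) gives

$$\varphi(\omega)+D_k(s',t)<1<\varphi(\omega)+D_k(s,t).$$

Let $O'\subset O$ be the set obtained with $\varepsilon_{k+1}=\bar\varepsilon_{k+1}$. It contains $(s',0)$ and $(s',\omega)$, and by Lemma 3.2 it contains the segment joining them.

By compactness, there is $\delta\in\,]0,1/(2k)[$, independent of $s$ and $\varepsilon_{k+1}$, with two properties. The $\delta$-neighborhood of this segment lies in $O'$, and the ball of radius $\delta$ around $(s,\omega)$ lies in $\{\varphi+D_k>1\}$.

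Suppose that $\|X_\tau-(s,\tau\omega)\|<\delta$ for all $\tau\in[0,1]$. Then $X$ never hits the mirror and ends outside $O$, while $X'=RX$ stays in $O'$. Applying (7) to this event proves (14). □
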